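# The Sample Complexity of Deep Non-linear Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how many entries deep ReLU matrix factorization with weight decay needs to complete a low-rank matrix. Without activations, $\widetilde O(nr)$ entries of an $n\times n$ matrix of rank $r$ are known to suffice at every depth. For wide ReLU factorizations of depth $d$ and a random ground truth, we show that the answer is $\widetilde\Theta(\min(nr^{d-1},n^2))$. Above this threshold, the global minimizers approximately recover the matrix. Below it, they do essentially no better than the zero matrix, however the regularization is tuned. We also find the threshold for every mixture of linear and ReLU layers: at a given depth, it depends only on the position of the last ReLU. Our main tool is a layer-by-layer compression of the trainable embeddings. It also yields width-independent generalization bounds which are minimax optimal under both uniform and arbitrary sampling. Finally, we show that neural collaborative filtering, which applies its activations after rows and columns are combined, keeps the rate $\widetilde O(nr)$ at every fixed depth and under every sampling distribution.

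## 1. Introduction

Matrix Completion (MC) asks for an estimate of an unknown matrix $G\in\mathbb R^{m\times n}$ from $N$ of its entries, and underlies much of collaborative filtering (Koren et al., 2009). The usual assumption is that $G$ has low rank $r$. The usual method is to fit a product of factors while penalizing their squared Frobenius norms (*weight decay*).

With $d$ factors, this penalty is equivalent to the Schatten $2/d$ quasi-norm (Dai et al., 2021). Ledent & Alves (2024) used this to show that linear depth is statistically benign. For $m=n$, it preserves the sample complexity $\widetilde O(nr)$ under uniform sampling, and it improves the distribution-free rate from $\sqrt r\,n^{3/2}$ to $r^{1-1/d}n^{1+1/d}$. They also showed that a trainable scalar function applied *after* the product costs almost nothing.

Many deep models place activations *inside* the product (Xue et al., 2017; Fan & Cheng, 2018; Fan, 2022). The basic example is
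$$Z=W_d\,\sigma(W_{d-1}\,\sigma(\cdots\sigma(W_1)\cdots)).\tag{1}$$
Ledent & Alves (2024) discuss this model, but their results do not cover it. Since weight decay also favors low rank in ReLU networks (Jacot, 2023), one might expect (1) to behave like its linear counterpart. It does not. We prove the following.

- **A recovery threshold (Theorem 3.1).** Weight decay in (1) completes a random rank-$r$ matrix if and only if $N$ exceeds $nr+m\min(r^{d-1},n)$, up to polylogarithmic factors. For square matrices, each further layer multiplies the number of entries needed by $r$, until it reaches $n^2$.
- **Every activation pattern (Theorem 3.1).** For square matrices, if $s$ factors follow the last ReLU, the threshold is $n\min(r^{d-1},nr^{s-1})^{1/s}$. One ReLU in front of the last factor already causes the full loss.
- **Optimal generalization bounds (Theorem 3.2).** We give matching upper and lower bounds for the norm balls of (1) at unbounded width. The columns enjoy the Schatten $2/d$ rate, whereas the rows stay at the nuclear norm rate.
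- **Neural collaborative filtering (Theorem 3.3).** A ReLU network applied to concatenated row and column embeddings needs only $\widetilde O((m+n)r)$ entries under arbitrary sampling, with no reweighting of the penalty.

Table 1: Sample complexities for $m=n$ and fixed depth $d\ge3$, up to polylogarithmic factors and capped at $n^2$.

| Model | Rank-$r$ recovery, uniform sampling | Norm ball, arbitrary sampling | Result |
|---|---|---|---|
| Linear | $nr$ | $r^{1-1/d}n^{1+1/d}$ | Ledent & Alves (2024) |
| ReLU at every layer | $nr^{d-1}$ | $r^{(d-1)/2}n^{3/2}$ | Thms 3.1, 3.2 |
| $s$ factors after the last ReLU | $n\min(r^{d-1},nr^{s-1})^{1/s}$ | not studied | Thm 3.1 |
| Neural collaborative filtering | $nr$ | $nr$ | Thm 3.3 |

## 2. Related Works

**Approximate Recovery in Matrix Completion:** Foygel et al. (2011) and Shamir & Shalev-Shwartz (2014) analyzed the nuclear norm under uniform marginals and arbitrary sampling. Ledent & Alves (2024) extended these results to Schatten quasi-norms by *parametric interpolation*, which splits a matrix into a low-rank part and a part of small nuclear norm. Our Lemma D.2 is a non-linear counterpart of that splitting. The norm balls of (1) lie inside nuclear norm balls, so for square matrices our *upper* bounds for (1) also follow from these works. The lower bounds, and the upper bounds for $n\gg m$, do not.

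**Non-linear Models:** Fan (2022) proves generalization upper bounds for non-linear factorizations, and remarks that earlier non-linear methods are ineffective when $m$ and $n$ are comparable. Ledent et al. (2025) apply parametric interpolation to the weights of neural networks and obtain width-dependent bounds. For neural collaborative filtering (He et al., 2017), Rendle et al. (2020) found experimentally that dot products are hard to learn. Norm-based bounds for that model appear in Xu et al. (2021) and Ledent & Alves (2024). The latter contain a term proportional to $m+n$ times the width of the first layer, and the authors note that they do not capture any rank sparsity induced by the regularizer. Theorem 3.3 does capture it.

**Low-rank Bias of Depth:** Jacot (2023) shows that very deep ReLU networks fit a finite training set through an approximately rank-one bottleneck, and that such fits lose to the true function once $N$ is exponential in the depth. This is the closest precursor of our threshold, but it concerns fixed inputs and does not determine the test error. Súkeník et al. (2024) study essentially the model (1) with all entries observed. They build cheap solutions whose features have low rank until the last ReLU, and our Lemma D.3 uses the same mechanism with logarithmic rank. We take from Parkinson et al. (2024) the strategy of combining a cheap interpolant with an inapproximability result. They use it to show that depth three can be better than depth two.

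To our knowledge, no earlier work determines the sample complexity of weight decay in (1) for any $d\ge3$.

## 3. Main Results

**Notation and Setting:** We observe $N$ i.i.d. samples $(i_o,j_o,y_o)\in[m]\times[n]\times\mathbb R$. We write $\|\cdot\|$, $\|\cdot\|_{\rm Fr}$, $\|\cdot\|_*$ and $\|\cdot\|_{{\rm sc},p}$ for the Euclidean or spectral, Frobenius, nuclear and Schatten (quasi-)norms.

Fix entrywise activations $\sigma_1,\dots,\sigma_{d-1}$, each either ReLU or the identity. Given factors $W=(W_1,\dots,W_d)$, where $W_1$ has $n$ columns and $W_d$ has $m$ rows, define
$$P_1=W_1,\qquad P_l=W_l\,\sigma_{l-1}(P_{l-1}),\qquad Z_W=P_d,\qquad \Pi(W)=\prod_{l=1}^d\|W_l\|_{\rm Fr}.$$
The inner dimensions are the *widths*. We let $s$ be the number of factors after the last ReLU, which is therefore $\sigma_{d-s}$. The class $\mathcal F_d(M)$ consists of all $Z_W$ with $\Pi(W)\le M$, at arbitrary widths.

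In the recovery problem, $y_o=G_{i_oj_o}$. The *weight decay estimator* is $\widehat Z=Z_{\widehat W}$, where $\widehat W$ is any global minimizer, at given widths and $\lambda>0$, of
$$\frac1N\sum_{o=1}^N\big((Z_W)_{i_oj_o}-y_o\big)^2+\lambda\sum_{l=1}^d\|W_l\|_{\rm Fr}^2.\tag{2}$$
We measure error by the truncated square loss $\psi(x)=\min(x^2,1)$, which is 2-Lipschitz. Thus $\mathrm{err}(Z)=\mathbb E_{(i,j)}\psi(Z_{ij}-G_{ij})$, where $(i,j)$ follows the sampling distribution.

For generalization bounds, the labels are arbitrary and $\mathrm l(z,y)\in[0,1]$ is any loss which is 1-Lipschitz in $z$. We write
$$\mathrm{Gen}(\mathcal F)=\sup_{Z\in\mathcal F}\Big[\mathbb E\,\mathrm l(Z_{ij},y)-\frac1N\sum_o\mathrm l(Z_{i_oj_o},y_o)\Big].$$

**$O$ and $\widetilde O$ Notations:** Let $\Lambda=\log(4mn)$. The letters $C,c$ denote positive absolute constants which may change between lines. Tildes hide polylogarithmic factors whose degree and constants may depend on $d$.

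### 3.1. The Recovery Threshold of Deep Non-linear Matrix Factorization

Let $1\le r\le\min(m,n)$ and
$$G=UV^\top/\sqrt r,\tag{3}$$
where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. The zero matrix has $\mathbb E\,\mathrm{err}(0)\ge1/9$, because $\psi(x)\ge\frac29x^2-\frac1{81}x^4$, $\mathbb EG_{ij}^2=1$ and $\mathbb EG_{ij}^4\le9$.

**Theorem 3.1** (cf. Section B.1)**.** *There is an absolute constant $C_0$ with the following property. Let $d\ge3$ and $1\le s\le d-2$, and assume that $s=1$ or $m=n$. Let $G$ follow (3), let the sampling be uniform, and let all widths be at least $C_0\Lambda^4n$. For $\varepsilon\in(0,1)$, put*
$$N^\star=nr+m\min\big(r^{d-1},\,nr^{s-1}\big)^{1/s},\qquad\Gamma=(C_0d\Lambda/\varepsilon)^{4d}.$$

*(i) If $N\ge\Gamma N^\star$, then $\mathbb E\,\mathrm{err}(\widehat Z)\le\varepsilon$ for all sufficiently small $\lambda>0$.*

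*(ii) If $N\le N^\star/\Gamma$, then $\mathbb E\,\mathrm{err}(\widehat Z)\ge\mathbb E\,\mathrm{err}(0)-\varepsilon$, however $\lambda>0$ and the minimizer are chosen from the data.*

For example, take $m=n$, $r=n^{1/10}$ and $d=11$. The linear factorization succeeds with $n^{1.1+o(1)}$ entries, whereas (1) needs $n^{2-o(1)}$. This happens although (1) can represent $G$ exactly with width $2r$.

*Sketch of proof of Theorem 3.1.* Take $s=1$ and ignore logarithms. Weight decay prefers the fit with the smaller product $\Pi$, so we compare two costs.

The first is the cost of memorizing. Give each column a code of dimension $O(\log n)$ and carry it through the layers, at a logarithmic cost per layer. The last ReLU expands the codes into well-conditioned features, and the last factor stores the labels. This gives $\Pi^2\approx nN$ at every depth.

The second is the cost of approximating $G$. Fix $k$ somewhat smaller than $r$. A factor of unit Frobenius norm contracts all but $k$ directions by $k^{-1/2}$. We run an approximate copy of the network, and at each layer we supply it with the coordinates of its current error in those $k$ directions. The errors multiply, leaving a final error of about $\Pi k^{-(d-1)/2}$. The supplied coordinates amount to about $nk$ bits, too few to describe $V$. Once they are fixed, each row ranges over a small class, and fitting $G$ within those classes costs $\Pi^2\gtrsim mn^2$. Hence approximating $G$ costs $\Pi^2\gtrsim mn\min(r^{d-1},n)$.

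The two costs meet at $N\approx m\min(r^{d-1},n)$. Above $N^\star$, Theorem 3.2 gives recovery. □

**Remark:** The two patterns not covered are the linear model and $s=d-1$. In both, $\|Z_W\|_{{\rm sc},2/d}\le\Pi(W)$, so the rate $\widetilde O((m+n)r)$ of Ledent & Alves (2024) applies. Part (ii) only needs widths of at least $N^\star/m$. Using a different $\lambda$ for each layer changes nothing, since the factors can be rescaled.

### 3.2. Generalization Bounds at Unbounded Width

We parametrize the constraint as $M=\sqrt{mn}\,r^{(d-1)/2}$ for a real number $r\ge1$. This $r$ is the rank-like quantity of Ledent & Alves (2024) for $p=2/d$.

**Theorem 3.2** (cf. Section B.2)**.** *For $d\ge2$ and every activation pattern,*
$$\mathbb E\,\mathrm{Gen}(\mathcal F_d(M))\le Cd\sqrt{\frac{D\log(4mnNM)}N},$$
*where*

*(a) $D=nr+mr^{d-1}$ if the row and column marginals are uniform;*

*(b) $D=M^{2/d}n^{1-1/d}+M\sqrt m$ for an arbitrary sampling distribution.*

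*Both rates are optimal when $s=1$, $d\ge3$ and $r\ge3$. If $N\le\min(D,mn)/(C\Lambda)^d$, then every estimator has expected error at least $1/8$ for some $G\in\mathcal F_d(M)$ and some sampling distribution, which is uniform in case (a).*

In each case, the first term of $D$ is the Schatten $2/d$ rate and the second is the nuclear norm rate. So the statistical benefit of depth survives the activations only on the side of the embeddings.

**Remark:** When $n\le m$ and sampling is uniform, no bounded ground truth benefits substantially from (1), even one of high rank. Suppose $|G_{ij}|\le1$, $s=1$, and the widths are as in Theorem 3.1. Lemmas D.3 and E.1 give $\|\widehat Z\|_*^2\le\Pi(\widehat W)^2\le(C\Lambda)^dnN$. By Foygel et al. (2011), empirical risk minimization over this nuclear norm ball matches the expected error of $\widehat Z$ to within $\varepsilon$ using $\widetilde O((N+m)/\varepsilon^2)$ entries.

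### 3.3. Generalization Bounds for Neural Collaborative Filtering

For $d\ge3$ and $\sigma=\mathrm{ReLU}$, consider the predictors
$$Z_{ij}=W_d\,\sigma\big(\cdots\sigma(W_2(u_i;v_j))\cdots\big).\tag{4}$$
Here $(u_i;v_j)$ is the concatenation of trainable embeddings and $W_d$ is a row vector. Let $W_1$ be the block-diagonal table of embeddings, so that $(u_i;v_j)=W_1(e_i+e_{m+j})$. Let $\mathcal G_d(M)$ be the class of such matrices with $\Pi(W)\le M$, at arbitrary widths.

**Theorem 3.3** (cf. Section B.3)**.** *Let $M=r\sqrt{m+n}$ with $r\ge1$. For every sampling distribution,*
$$\mathbb E\,\mathrm{Gen}(\mathcal G_d(M))\le C\sqrt{\frac{d(m+n)r\log(4mnNM)}N}.$$
*Moreover, suppose $G=UV^\top/\sqrt r$, where $U,V$ have $r$ columns and entries bounded by $\beta\ge1$ in absolute value. Then $G\in\mathcal G_d(8\cdot2^{d/2}\beta^2M)$. Consequently, for sufficiently large widths and sufficiently small $\lambda$, weight decay in (4) reaches expected error $\varepsilon$ from $\widetilde O(\beta^2(m+n)r/\varepsilon^2)$ entries.*

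## 4. Conclusion

The effect of depth on matrix completion depends on where the activations are placed. After rows and columns are combined, ReLU layers preserve the rate $\widetilde O(nr)$. Before they are combined, ReLU layers let weight decay memorize more cheaply than it can represent the ground truth, and the rate becomes $\widetilde\Theta(\min(nr^{d-1},n^2))$.

These results concern global minimizers of networks without biases. The factor $\Gamma$ is not optimized, and the separation appears only once $r$ exceeds a power of $\log n$.

## References

Bubeck, S., Eldan, R., Lee, Y. T., and Mikulincer, D. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.

Carl, B. and Stephani, I. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

Cho, Y. and Saul, L. K. Kernel methods for deep learning. *NeurIPS*, 2009.

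Dai, Z., Karzand, M., and Srebro, N. Representation costs of linear neural networks: Analysis and design. *NeurIPS*, 2021.

Fan, J. Multi-mode deep matrix and tensor factorization. *ICLR*, 2022.

Fan, J. and Cheng, J. Matrix completion by deep matrix factorization. *Neural Networks*, 98:34–41, 2018.

Foygel, R., Salakhutdinov, R., Shamir, O., and Srebro, N. Learning with the weighted trace-norm under arbitrary sampling distributions. *NeurIPS*, 2011.

Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018.

He, X., Liao, L., Zhang, H., Nie, L., Hu, X., and Chua, T.-S. Neural collaborative filtering. *WWW*, 2017.

Jacot, A. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.

Koren, Y., Bell, R., and Volinsky, C. Matrix factorization techniques for recommender systems. *Computer*, 42(8):30–37, 2009.

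Ledent, A. and Alves, R. Generalization analysis of deep non-linear matrix completion. *ICML*, 2024.

Ledent, A., Alves, R., and Lei, Y. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Oymak, S. and Soltanolkotabi, M. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

Parkinson, S., Ongie, G., Willett, R., Shamir, O., and Srebro, N. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.

Rendle, S., Krichene, W., Zhang, L., and Anderson, J. Neural collaborative filtering vs. matrix factorization revisited. *RecSys*, 2020.

Shamir, O. and Shalev-Shwartz, S. Matrix completion with the trace norm: Learning, bounding, and transducing. *JMLR*, 15:3401–3423, 2014.

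Súkeník, P., Lampert, C., and Mondelli, M. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? arXiv:2405.14468, 2024.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Xu, D., Ruan, C., Korpeoglu, E., Kumar, S., and Achan, K. Rethinking neural vs. matrix-factorization collaborative filtering: the theoretical perspectives. *ICML*, 2021.

Xue, H.-J., Dai, X., Zhang, J., Huang, S., and Chen, J. Deep matrix factorization models for recommender systems. *IJCAI*, 2017.

## A. Table of Notations

| Notation | Meaning |
|---|---|
| $d$, $s$ | Number of factors, and number of factors after the last ReLU |
| $\Pi(W)$ | Product of the Frobenius norms of the factors |
| $\Omega$ | Set of observed entries |
| $k$, $\gamma$ | An integer $k\ge8$, and $\gamma=\sqrt{2/k}\le1/2$ |
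| $\zeta_o$, $g_j$ | Independent Rademacher and standard Gaussian variables |
| $\mathfrak R_S(\mathcal F)$ | $\mathbb E_\zeta\sup_{Z\in\mathcal F}\sum_{o\in S}\zeta_o\,\mathrm l(Z_{i_oj_o},y_o)$, for $S\subset[N]$ |

## B. Recovery and Generalization Results

This section derives the theorems from the estimates of Section C, which rest on the tools of Section D. The labels (K1)–(K7) refer to the known results in Section E.

### B.1. Proof of Theorem 3.1

Put $\nu=\min(r^{d-1},nr^{s-1})$ and $L=C_0d\Lambda/\varepsilon$, so that $\Gamma=L^{4d}$. The constants $C$ do not depend on $C_0$, which is chosen last.

**Part (i).** With probability at least $1-\varepsilon/4$, we have $\|G\|_{\rm Fr}^2\le4mn/\varepsilon$. Condition on such a $G$. By Lemmas E.1(b) and D.3(b), it is represented exactly with $\Pi^2\le M^2:=L^d\nu mn$.

By Lemma E.1(a), $\widehat Z\in\mathcal F_d(M)$, and its training loss is at most $\varepsilon/4$ whenever $\lambda dM^{2/d}\le\varepsilon/4$. Using the loss $\psi/2$, we get
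$$\mathrm{err}(\widehat Z)\le\varepsilon/4+2\,\mathrm{Gen}(\mathcal F_d(M)).$$

If $s=1$, apply Theorem 3.2(a) with the rank-like quantity $\bar r=(L^d\nu)^{1/(d-1)}$. It satisfies $n\bar r+m\bar r^{d-1}\le L^dN^\star$.

If $m=n$, view $Z_W=W_d\cdots W_{d-s+1}\,\sigma_{d-s}(P_{d-s})$ as a product of $s+1$ matrices. By (K7), $\|Z_W\|_{{\rm sc},2/(s+1)}\le M$. Apply (K6) with $\bar r=(L^d\nu)^{1/s}$, which satisfies $(m+n)\bar r\le2L^dN^\star$.

Write $N=tN^\star$ with $t\ge L^{4d}$. Since $N^\star\le2mn$, the logarithms in both bounds are at most $C(d\Lambda+\log t)\le Ct^{1/8}$. In either case,
$$\mathbb E\,\mathrm{Gen}(\mathcal F_d(M))\le Cd\,L^{d/2}t^{-3/8}\le CL^{1-d}\le\varepsilon/4.$$
Adding the probability of the excluded event proves (i).

**Part (ii).** If $N\le\varepsilon^2\max(m,n)r/16$, the claim is Proposition C.3. Assume the contrary. Then $nr/\Gamma\le N/2$, and hence
$$\frac{\varepsilon^2r}{16}\le\frac Nm\le K:=\frac{2\nu^{1/s}}\Gamma\le\frac{2r^{d-1}}\Gamma.$$
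Comparing the two ends gives $r\ge L^4$, and therefore $K\ge L$.

*Step 1: the minimizer has small norm.* By a Chernoff bound, some row contains more than $3K$ samples with probability at most $me^{-K}\le\varepsilon/4$. By Markov's inequality, $\sum_\Omega G_{ij}^2>4mK/\varepsilon$ with probability at most $\varepsilon/4$. Outside these events, Lemma D.3(a) gives an interpolant with
$$\frac{\Pi^2}{mn}\le L^{d+4(s-1)}K^s\le\nu L^{d+5s-4-4ds}\le\nu L^{1-3d}=:\mu^2.$$
Its widths are at most $C\Lambda^4K\le\nu^{1/s}\le n$. By Lemma E.1(a), every minimizer, for every $\lambda>0$, lies in $\mathcal F_d(M)$ with $M=\mu\sqrt{mn}$.

*Step 2: removing the last linear layers.* Let $k=\lceil2r/L^3\rceil$, so that $8\le k\le3r/L^3$. Put $b=d-s+1$ and $\mu'=\mu k^{-(s-1)/2}$. If $s=1$, let $\mathcal A=\{0\}$.

If $s\ge2$, then $m=n$. Split $W_d\cdots W_b$ into its best rank-$k$ approximation and a remainder. By (K7), every $Z\in\mathcal F_d(M)$ is then the sum of an element of $\mathcal F_b(\mu'\sqrt{mn})$ and a matrix of rank at most $k$ and Frobenius norm at most $M$.

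The latter has the form $XY^\top$ with $X,Y\in\mathbb R^{n\times k}$, $\|X\|_{\rm Fr}\le M$ and $\|Y\|\le1$. Volumetric nets for $X$ and $Y$ give a set $\mathcal A\ni0$ which approximates all such matrices within Frobenius distance $\sqrt{mn}/L$. Since $\mu\le n^{d/2}$,
$$\log|\mathcal A|\le2nk\log(1+4\mu L)\le CnkL.$$
Replacing the low-rank part by its approximation changes $\mathrm{err}$ by at most $2/L$.

*Step 3: no network of this norm approximates $G$.* Apply Proposition C.2 to $\mathcal A+\mathcal F_b(\mu'\sqrt{mn})$. Its three terms are controlled by
$$\mu'^2(2/k)^{b-1}\le r^{d-1}L^{1-3d}(L^3/r)^{d-1}=L^{-2},$$
$$\frac{b^2\mu'^2}n\le d^2L^{1-3d}(r/k)^{s-1}\le L^{-6},\qquad\frac{bnk\log k+\log|\mathcal A|}{nr}\le\frac C{L^2}.$$
The supremum in that proposition is non-negative, because the class contains $0$. Therefore $\mathbb E[\mathrm{err}(0)-\mathrm{err}(\widehat Z)]\le\varepsilon/2+C/L\le\varepsilon$. □

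### B.2. Proof of Theorem 3.2

By (K1), the upper bounds follow once we bound $\mathbb E\,\mathfrak R_{[N]}(\mathcal F_d(M))$ by $Cd\sqrt{ND\log(4mnNM)}$.

**Case (a).** We may assume $N\ge(m+n)\Lambda$, since otherwise the claim is trivial. Let $N_j$ be the number of samples in column $j$. Then
$$\mathbb E\max_jN_j\le\log\sum_j\mathbb Ee^{N_j}\le\log n+(e-1)N/n\le3N/n.$$
Likewise, the largest row count has mean at most $3N/m$. Apply Proposition C.1 with $S=[N]$ and $k=\lceil8r\rceil$, for which $M\gamma^{d-2}\le\sqrt{mnr}$. By Jensen's inequality,
$$\mathbb E\,\mathfrak R_{[N]}\le C\sqrt N\Big[d\sqrt{mr^{d-1}}+\sqrt{(m+n)r\Lambda}+\sqrt{dnr\log(9r)}\Big].$$

**Case (b).** Following Shamir & Shalev-Shwartz (2014), we treat heavily sampled parts of the matrix separately. Let $\kappa=(M/\sqrt n)^{2/d}\ge1$ and $k=\lceil8\kappa\rceil$. Then $D=n\kappa+M\sqrt m$ and $M\gamma^{d-2}\le\min(M,\kappa\sqrt n)$.

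Call a column heavy if it contains more than $\tau_c=mN/D$ samples, and a row heavy if it contains more than $\tau_r=nN/D$. The heavy rows and columns cover at most $2D$ entries, and every entry of a matrix in the class is bounded by $M$. By (K2), their samples contribute at most $1+\sqrt{4ND\log(2MN+1)}$.

Apply Proposition C.1 to the other samples. The claim follows from $M\sqrt{\tau_c}\le\sqrt{ND}$, $\kappa\sqrt{n\tau_r}\le\sqrt{ND}$ and $nk\le9D$.

**Optimality.** Consider the following families, whose unspecified entries are zero.

| Family | Free signs | Bound on $\Pi^2$ | In $\mathcal F_d(M)$ if $K$ is at most |
|---|---|---|---|
| $K$ sign columns | $mK$ | $(C\Lambda)^dmK^2$ | $Mm^{-1/2}(C\Lambda)^{-d/2}$ |
| $K$ sign rows | $nK$ | $2^dK^dn$ | $\kappa/2$ |
| $K$ sign columns, each repeated $\lfloor n/K\rfloor$ times | $mK$ | $(C\Lambda)^dmnK$ | $r^{d-1}(C\Lambda)^{-d}$ |
| $K$ sign rows, each repeated $\lfloor m/K\rfloor$ times | $nK$ | $2^dK^{d-1}mn$ | $r/3$ |

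The column bounds follow from Lemma D.3(a) for an $m\times K$ matrix, after repeating the columns of $W_1$ or adding zero columns. The row bounds follow from Lemma E.1(b). That lemma also allows $K=1$ in every family, since $2^d\le3^{d-1}$.

Take $K$ as large as the table and the dimensions allow. In case (b), use the larger of the first two families and sample uniformly from its support. In case (a), use the larger of the last two. Either way there are $F\ge2\min(D,mn)/(C\Lambda)^d$ free signs, for a suitable $C$, each carrying sampling probability at least $1/(2F)$.

Draw these signs at random. If $N\le F/2$, at least half of them are unseen. Any prediction of an unseen sign has expected loss at least $1/2$, so the expected error is at least $1/8$. □

### B.3. Proof of Theorem 3.3

**Generalization.** Let $k=\lceil8r\rceil$. The rows and columns containing more than $N/k$ samples cover at most $k(m+n)$ entries, and predictions are bounded by $\sqrt2M$. We control these samples by (K2), and let $S$ denote the others.

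Rescale so that $\|W_l\|_{\rm Fr}\le1$ for all $l$ and the output is multiplied by $M$. Apply Lemma D.1 to $W_2$ and $E=W_1$, which has $m+n$ columns. With $x_o=e_{i_o}+e_{m+j_o}$, we obtain
$$W_2W_1x_o=W'\tilde x_o,\qquad W'=\big(W_2Q,\ \gamma^{-1}W_2(W_1-Q\Theta)\big),\qquad\tilde x_o=(\Theta x_o;\gamma x_o).$$
Here $\|W'\|_{\rm Fr}\le\sqrt2$ and
$$\sum_{o\in S}\|\tilde x_o\|^2\le2(N/k)\|\Theta\|_{\rm Fr}^2+2N\gamma^2\le6N/k.$$
For fixed $\Theta$, this is an ordinary network on fixed inputs. Contraction, (K5) and a union over $\Theta$ by (K2) give
$$\mathfrak R_S(\mathcal G_d(M))\le CM\sqrt{dN/k}+\sqrt{2Nk(m+n)\log k}.$$
The first claim follows from (K1).

**Representation.** Let $h$ be the piecewise linear interpolant of $x^2$ at $0$, $2\beta$ and all the points $|U_{it}\pm V_{jt}|$, extended by zero to $x<0$. It is a non-negative combination of functions $\sigma(x-\theta)$ with $\theta\in[0,2\beta]$, of total weight at most $4\beta$. For $u=U_{it}$ and $v=V_{jt}$,
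$$4uv=h(u+v)+h(-u-v)-h(u-v)-h(v-u).$$
Hence $G_{ij}=\sum_\alpha a_\alpha\,\sigma(\pm U_{it_\alpha}\pm V_{jt_\alpha}-\theta_\alpha)$ with $\sum_\alpha|a_\alpha|\le4\beta\sqrt r$.

Take $u_i=(U_i;2\beta)$ and $v_j=V_j$. Split each $a_\alpha$ into two factors of magnitude $\sqrt{|a_\alpha|}$, one in $W_2$ and one in $W_3$. Then
$$\|W_1\|_{\rm Fr}^2\le5\beta^2(m+n)r,\qquad\|W_2\|_{\rm Fr}^2\le12\beta\sqrt r,\qquad\|W_3\|_{\rm Fr}^2\le4\beta\sqrt r.$$
Carrying the positive and negative parts of the output through any further layers multiplies $\Pi^2$ by at most $2^{d-2}$. So $\Pi^2\le60\cdot2^d\beta^4M^2$. The last claim follows from Lemma E.1(a) and the generalization bound. □

## C. Complexity and Approximation Power of the Non-linear Classes

Throughout this section, $d\ge2$, $k\ge8$, and the activation pattern is arbitrary.

**Proposition C.1.** *Suppose $S$ has at most $\tau_r$ samples in each row and $\tau_c$ in each column. Then*
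$$\mathfrak R_S(\mathcal F_d(M))\le C\Big[dM\sqrt{\tau_c}+M\gamma^{d-2}\sqrt{(\tau_r+\tau_c)\Lambda}+\sqrt{Ndnk\log k}\Big].$$

*Proof.* Use Lemma D.2. By (K2), the last term pays for fixing $\mathcal K\in\mathfrak K$. By (K1), it remains to bound $\mathbb E\sup\langle\Xi,Z_1+Z_2\rangle$, where $\Xi=\sum_{o\in S}g_oe_{i_o}e_{j_o}^\top$. The entries of $\Xi$ are independent, and their variances $N_{ij}$ are the sample counts. Writing $\Xi_i$ for the rows, the Cauchy–Schwarz inequality gives
$$\mathbb E\sup\langle\Xi,Z_1\rangle\le M\Big(\sum_i\mathbb E\sup_{f\in\mathcal K}\langle\Xi_i,f\rangle^2\Big)^{1/2}\le M\Big(8d^2\sum_{i,j}N_{ij}\rho_j\Big)^{1/2}\le3dM\sqrt{\tau_c}.$$
Finally, $\langle\Xi,Z_2\rangle\le M\gamma^{d-2}\|\Xi\|$, and (K3) bounds $\mathbb E\|\Xi\|$. □

The next two propositions assume (3) and uniform sampling. We use that $\mathbb E\psi(z-X)\ge\mathbb E\psi(X)$ for every centered Gaussian $X$ and $z\in\mathbb R$. This holds because an interval of given length has the largest Gaussian measure when it is centered.

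**Proposition C.2.** *For every deterministic finite set $\mathcal A\subset\mathbb R^{m\times n}$ and every $\mu>0$,*
$$\mathbb E\sup_{Z\in\mathcal A+\mathcal F_d(\mu\sqrt{mn})}[\mathrm{err}(0)-\mathrm{err}(Z)]\le C\left[\mu\gamma^{d-1}+\Big(\frac{d^2\mu^2}n\Big)^{1/3}+\sqrt{\frac{dnk\log k+\log|\mathcal A|}{nr}}\right].$$

*Proof.* Write $Z=A+Z_1+Z_2$ as in Lemma D.2. Dropping $Z_2$ changes the error by at most $2\mu\gamma^{d-1}$.

Fix $\eta>0$ and put $T=\mu\sqrt{n/\eta}$. At most $\eta m$ rows of $Z_1$ have $c_i>T$, and the others lie in $T\mathcal K$. Since $0\le\psi\le1$, we get $\mathrm{err}(0)-\mathrm{err}(A+Z_1)\le2\eta+\Phi_{A,\mathcal K}$, where
$$\Phi_{A,\mathcal K}=\frac1{mn}\sum_{i=1}^m\ \sup_{z\in T\mathcal K}\ \sum_{j=1}^n\big[\psi(G_{ij})-\psi(A_{ij}+z_j-G_{ij})\big].$$

Condition on $U$. Within each row, the entries of $G$ are now independent centered Gaussians, so every bracket has non-positive mean for fixed $z$. By (K1) and Lemma D.2(a), each supremum has mean at most $CT\,\mathbb E\sup_{f\in\mathcal K}\langle g,f\rangle\le CdT$. Thus
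$$\mathbb E_V\Phi_{A,\mathcal K}\le Cd\mu/\sqrt{\eta n}.$$

As a function of $G$, the quantity $\Phi_{A,\mathcal K}$ is $4/\sqrt{mn}$-Lipschitz in the Frobenius norm. As a function of $V$, it is therefore $4\|U\|/\sqrt{mnr}$-Lipschitz. By (K2),
$$\mathbb E_V\max_{A,\mathcal K}\Phi_{A,\mathcal K}\le\frac{Cd\mu}{\sqrt{\eta n}}+\frac{4\|U\|}{\sqrt{mnr}}\sqrt{2\log(|\mathcal A||\mathfrak K|)}.$$
Use $\mathbb E\|U\|\le2\sqrt m$ and choose $\eta=(d^2\mu^2/n)^{1/3}$. □

**Proposition C.3.** *If $N\le\varepsilon^2\max(m,n)r/16$, then every estimator $\widetilde Z$ has $\mathbb E\,\mathrm{err}(\widetilde Z)\ge\mathbb E\,\mathrm{err}(0)-\varepsilon$.*

*Proof.* This is the standard degrees-of-freedom bound. By transposition, assume $n\ge m$. Condition on $U$ and the sampled positions. Let $T_j$ be the orthogonal projection onto $\mathrm{span}\{U_i:(i,j)\in\Omega\}$, and put $G'_{ij}=\langle U_i,T_jV_j\rangle/\sqrt r$.

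The matrix $G-G'$ is centered Gaussian, and is independent of $G'$ and the labels. Hence
$$\mathbb E\psi(\widetilde Z_{ij}-G_{ij})\ge\mathbb E\psi(G_{ij}-G'_{ij})\ge\mathbb E\psi(G_{ij})-2\mathbb E|G'_{ij}|.$$
The ranks of the $T_j$ sum to at most $N$, so $\mathbb E\|G'\|_{\rm Fr}^2\le\|U\|^2N/r$. After averaging over entries and over $U$, the subtracted term is at most $4\sqrt{N/(nr)}\le\varepsilon$. □

## D. Important Tools

### D.1. Layer-by-Layer Compression of the Embeddings

The next two lemmas adapt the principle that entropy numbers multiply under composition (Carl & Stephani, 1990). The additional point is that our list of codes depends on neither the weights nor the widths.

**Lemma D.1.** *There is a set $\mathcal C$ of at most $k^{kn}$ matrices in the unit Frobenius ball of $\mathbb R^{k\times n}$ with the following property. If $\|W\|_{\rm Fr},\|E\|_{\rm Fr}\le1$ and $E$ has $n$ columns, there are $\Theta\in\mathcal C$ and a matrix $Q$ with $\|Q\|\le1$ such that*
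$$\|E-Q\Theta\|_{\rm Fr}\le1,\qquad\|W(E-Q\Theta)\|_{\rm Fr}\le\gamma.$$

*Proof.* Let $\mathcal C\ni0$ be a maximal $k^{-1/2}$-separated subset of the ball. Its size is at most $(1+2\sqrt k)^{kn}\le k^{kn}$.

Padding with zeros, we may assume that $W$ has at least $k$ columns. Let the columns of $Q$ be its top $k$ right singular vectors, and let $\Theta\in\mathcal C$ be nearest to $Q^\top E$. Then
$$E-Q\Theta=(I-QQ^\top)E+Q(Q^\top E-\Theta).$$
The two terms are orthogonal, and $\|Q^\top E-\Theta\|_{\rm Fr}\le\|Q^\top E\|_{\rm Fr}$. This gives the first inequality.

They remain orthogonal after multiplication by $W$. Each then has norm at most $k^{-1/2}$, since $\|W(I-QQ^\top)\|\le k^{-1/2}$ and $\|W\|\le1$. This gives the second. □

**Lemma D.2** (Non-linear parametric interpolation)**.** *There is a family $\mathfrak K$ of symmetric convex subsets of $\mathbb R^n$, depending only on $n$, $d$, $k$ and the activation pattern, with $\log|\mathfrak K|\le dnk\log k$ and the following properties.*

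*(a) For each $\mathcal K\in\mathfrak K$, there are $\rho_j\ge0$ with $\sum_j\rho_j\le1$ such that, for all $a\in\mathbb R^n$,*
$$\mathbb E\sup_{f\in\mathcal K}\Big(\sum_ja_jg_jf_j\Big)^2\le8d^2\sum_ja_j^2\rho_j.$$

*(b) Every $Z\in\mathcal F_d(M)$ equals $Z_1+Z_2$, where*
$$\|Z_2\|_*\le M\gamma^{d-2},\qquad\|Z_2\|_{\rm Fr}\le M\gamma^{d-1},$$
*and row $i$ of $Z_1$ lies in $c_i\mathcal K$, for a single $\mathcal K\in\mathfrak K$ and numbers $c_i\ge0$ with $\sum_ic_i^2\le M^2$.*

*Proof.* Let $B$ be the unit ball of $\mathbb R^k$. For each choice of $\Theta_l\in\gamma^{l-2}\mathcal C$, $l=2,\dots,d$, define
$$\mathcal K_1=\{0\},\qquad\mathcal K_l=\mathrm{conv}\big(\pm\sigma_{l-1}(\mathcal K_{l-1})\big)+\Theta_l^\top B.$$
Let $\mathfrak K$ consist of the resulting sets $\mathcal K_d$. There are at most $|\mathcal C|^{d-1}$ of them.

*Proof of (b).* By homogeneity, take $M=1$ and $\|W_l\|_{\rm Fr}\le1$ for all $l$. We construct matrices $\widetilde P_l$ such that:

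1. $\|P_l-\widetilde P_l\|_{\rm Fr}\le\gamma^{l-1}$;
2. row $i$ of $\widetilde P_l$ lies in $\|w_{l,i}\|\mathcal K_l$, where $w_{l,i}$ is row $i$ of $W_l$.

Start with $\widetilde P_1=0$. Given $\widetilde P_{l-1}$, the matrix $E_l=\sigma_{l-1}(P_{l-1})-\sigma_{l-1}(\widetilde P_{l-1})$ has Frobenius norm at most $\gamma^{l-2}$. Lemma D.1, rescaled, provides $Q_l$ and $\Theta_l\in\gamma^{l-2}\mathcal C$. Set
$$\widetilde P_l=W_l\big(\sigma_{l-1}(\widetilde P_{l-1})+Q_l\Theta_l\big).$$
Then $P_l-\widetilde P_l=W_l(E_l-Q_l\Theta_l)$, which proves property 1.

Write row $t$ of $\widetilde P_{l-1}$ as $\|w_{l-1,t}\|f_t$ with $f_t\in\mathcal K_{l-1}$. Row $i$ of $\widetilde P_l$ equals
$$\sum_t(W_l)_{it}\,\|w_{l-1,t}\|\,\sigma_{l-1}(f_t)+\Theta_l^\top Q_l^\top w_{l,i}.$$
By Cauchy–Schwarz, the absolute values of the coefficients in the sum total at most $\|w_{l,i}\|$. Also $\|Q_l^\top w_{l,i}\|\le\|w_{l,i}\|$. This proves property 2.

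Take $Z_1=\widetilde P_d$ and $Z_2=W_d(E_d-Q_d\Theta_d)$. Then $\|Z_2\|_*\le\|W_d\|_{\rm Fr}\|E_d-Q_d\Theta_d\|_{\rm Fr}\le\gamma^{d-2}$.

*Proof of (a).* Let $\Delta=\mathrm{diag}(a)$ and $R=\sum_l\|\Theta_l\Delta\|_{\rm Fr}$. Since $|\sigma_l(x)|\le|x|$, induction shows that $\|\Delta f\|\le R$ on every $\mathcal K_l$. Define
$$\omega_l=\mathbb E\sup_{f\in\mathcal K_l}\langle g,\Delta f\rangle,\qquad X_\pm=\sup_{f\in\mathcal K_{l-1}}\pm\langle g,\Delta\sigma_{l-1}(f)\rangle.$$
The Sudakov–Fernique inequality gives $\mathbb EX_+=\mathbb EX_-\le\omega_{l-1}$. Both variables are $R$-Lipschitz in $g$, so their variances are at most $R^2$ by the Gaussian Poincaré inequality. Therefore
$$\mathbb E\max(X_+,X_-)=\mathbb EX_++\tfrac12\mathbb E|X_+-X_-|\le\omega_{l-1}+R.$$
It follows that $\omega_l\le\omega_{l-1}+R+\|\Theta_l\Delta\|_{\rm Fr}$, and so $\omega_d\le dR$. A further use of the Poincaré inequality bounds the second moment in (a) by $(d^2+1)R^2$.

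Put $\rho_j=\frac12\sum_l\gamma^{2-l}\|\Theta_le_j\|^2$. Since $\sum_{l\ge2}\gamma^{l-2}\le2$, we have $\sum_j\rho_j\le1$, and Cauchy–Schwarz gives
$$R^2\le2\sum_l\gamma^{2-l}\|\Theta_l\Delta\|_{\rm Fr}^2=4\sum_ja_j^2\rho_j.\qquad\square$$

### D.2. Memorization through a Logarithmic Bottleneck

The eigenvalue estimate below uses Hadamard powers of a Gram matrix, a device familiar from memorization by two-layer networks (Oymak & Soltanolkotabi, 2020; Bubeck et al., 2020).

**Lemma D.3.** *Assume $1\le s\le d-2$.*

*(a) Suppose $\Omega$ has at most $K\ge1$ entries in each row. For every $y\in\mathbb R^\Omega$, there is a network of widths at most $C\Lambda^4K$ with $Z_W=y$ on $\Omega$ and*
$$\Pi(W)^2\le(C\Lambda)^d(C\Lambda^4K)^{s-1}\,n\,\|y\|^2.$$

*(b) Every $G$ of rank $r$ is represented with widths at most $C\Lambda^4n$ and $\Pi(W)^2\le(C\Lambda)^dr^{s-1}n\|G\|_{\rm Fr}^2$.*

*Proof.* We may assume $K\le n$. Let $q=\lceil\log_2(2n)\rceil$.

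*Step 1: codes.* Two random words in $[8]^{4q}$ agree in at least $2q$ positions with probability at most $2^{4q}8^{-2q}\le1/(4n^2)$. So there are $n$ words with no such pair. Their normalized one-hot encodings are non-negative unit vectors $x_1,\dots,x_n\in\mathbb R^{32q}$, with pairwise inner products in $[0,1/2]$. Let $X$ have these columns.

*Step 2: the kernel.* Let $v$ be uniform on the unit sphere and $\phi=\mathrm{ReLU}(X^\top v)$. By Cho & Saul (2009),
$$\mathbb E\phi_j\phi_{j'}=\frac{\varphi(\langle x_j,x_{j'}\rangle)}{32q},\qquad\varphi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.$$
We have $\varphi(0),\varphi'(0)>0$ and $2\pi\varphi''(t)=\sum_{a\ge0}\binom{2a}a4^{-a}t^{2a}$. Thus all Taylor coefficients of $\varphi$ are non-negative, and the one of even degree $a\ge2$ is at least $ca^{-5/2}$. Those of degree at least $q$ sum to at least $cq^{-3/2}$.

Every Hadamard power of $X^\top X$ is positive semidefinite. Those of degree at least $q$ dominate $I/2$, because their off-diagonal row sums are at most $n2^{-q}\le1/2$. Hence $\mathbb E\phi\phi^\top\succeq\alpha I$ with $\alpha=cq^{-5/2}$.

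*Step 3: finitely many neurons.* Let $w=\lceil8K\Lambda/\alpha\rceil$. Take $W_1=X$ and $W_l=I_{32q}$ for $1<l<d-s$. Let the rows of $W_{d-s}$ be $w$ independent copies of $v/\sqrt w$. Since $X$ is non-negative, the last ReLU outputs $H=\mathrm{ReLU}(W_{d-s}X)$.

Let $H_i$ consist of the columns $j$ of $H$ with $(i,j)\in\Omega$. The restriction of $\phi$ to these columns has squared norm at most $K$. By (K4), we have $H_i^\top H_i\succeq\alpha I/2$ for all $i$, except with probability $mKe^{-w\alpha/(8K)}<1$. Fix a successful draw.

*Step 4: the labels.* Solving each row's interpolation problem with minimum norm gives a matrix $A$ with $AH=y$ on $\Omega$ and $\|A\|_{\rm Fr}^2\le2\|y\|^2/\alpha$. Factor $A$ into the last $s$ layers by (K7). Then
$$\Pi(W)^2\le n\,(32q)^{d-s-2}\,\mathrm{rank}(A)^{s-1}\cdot2\|y\|^2/\alpha.$$
Since $\mathrm{rank}(A)\le w\le C\Lambda^4K$, this proves (a). For (b), take $\Omega=[m]\times[n]$. Then $A=G(H^\top H)^{-1}H^\top$ has rank at most $r$. □

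## E. Known Results and Elementary Facts

General references for (K1), (K2) and the Gaussian inequalities used above are Ledoux & Talagrand (1991) and Vershynin (2018).

**(K1)** The expected supremum of a centered sum of independent terms is at most twice the corresponding Rademacher average. In particular, $\mathbb E\,\mathrm{Gen}(\mathcal F)\le\frac2N\mathbb E\,\mathfrak R_{[N]}(\mathcal F)$. Applying an $\ell$-Lipschitz map to each coordinate multiplies a Rademacher average by at most $\ell$. A Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one.

**(K2)** For $J$ functions of a standard Gaussian vector, each $\ell$-Lipschitz, the expected maximum exceeds the largest expectation by at most $\ell\sqrt{2\log J}$. Likewise, by bounded differences,
$$\mathfrak R_S\Big(\bigcup_{a\le J}\mathcal F_a\Big)\le\max_a\mathfrak R_S(\mathcal F_a)+\sqrt{2N\log J}.$$
If $S$ occupies at most $h$ entries and predictions are bounded by $B$, rounding them to multiples of $1/N$ therefore gives $\mathfrak R_S\le1+\sqrt{2Nh\log(2BN+1)}$.

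**(K3)** A standard Gaussian $m\times r$ matrix has $\mathbb E\|U\|\le\sqrt m+\sqrt r$. If $\Xi\in\mathbb R^{m\times n}$ has independent centered Gaussian entries whose variances sum to at most $\tau$ in each row and column, then $\mathbb E\|\Xi\|\le\sqrt{2\tau\log(m+n)}$ (Tropp, 2015, Theorem 4.1.1).

**(K4)** Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $R$, whose mean dominates $aI$. The sum dominates $aI/2$ except with probability at most $Ke^{-a/(8R)}$ (Tropp, 2015, Theorem 5.1.1).

**(K5)** For scalar ReLU networks of depth $d$ with $\|W_l\|_{\rm Fr}\le M_l$, at any widths (Golowich et al., 2018, Theorem 1),
$$\mathbb E\sup_f\sum_o\zeta_of(x_o)\le\big(\sqrt{2d\log2}+1\big)\Big(\prod_lM_l\Big)\Big(\sum_o\|x_o\|^2\Big)^{1/2}.$$

**(K6)** Let $0<p\le1$ and $\bar r\ge1$, and let the sampling be uniform. The class $\{Z:\|Z\|_{{\rm sc},p}\le\sqrt{mn}\,\bar r^{1/p-1/2}\}$ satisfies
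$$\mathbb E\,\mathrm{Gen}\le C\sqrt{\frac{\bar r(m+n)}{Np}}\,\log(4mnN\bar r).$$
This is Theorem 3.1 of Ledent & Alves (2024), with failure probability $1/(2N)$.

**(K7)** Over all factorizations of $A$ into $t$ matrices, the least product of Frobenius norms is $\|A\|_{{\rm sc},2/t}$. It is attained with widths $\mathrm{rank}(A)$ (Dai et al., 2021). By Hölder's inequality, $\|A\|_{{\rm sc},2/t}^2\le\mathrm{rank}(A)^{t-1}\|A\|_{\rm Fr}^2$. The $k$-th singular value is at most $k^{-t/2}\|A\|_{{\rm sc},2/t}$. Hence the best rank-$k$ approximation has Frobenius error at most $k^{-(t-1)/2}\|A\|_{{\rm sc},2/t}$.

**Lemma E.1.** *(a) If $W^0$ interpolates the data within the available widths, then every minimizer of (2) has $\Pi(\widehat W)\le\Pi(W^0)$ and training loss at most $\lambda d\,\Pi(W^0)^{2/d}$. The same holds for the model (4).*

*(b) If the pattern contains a ReLU, every $G$ of rank $r$ equals $Z_W$ for a network of widths $2r$ with $\Pi(W)^2\le2^dr^{d-1}\|G\|_{\rm Fr}^2$.*

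*Proof.* (a) By positive homogeneity, we can rescale $W^0$ so that all its factors have equal norm. Its objective is then $\lambda d\,\Pi(W^0)^{2/d}$. By the AM–GM inequality, the penalty of $\widehat W$ is at least $\lambda d\,\Pi(\widehat W)^{2/d}$.

(b) Let $G=X\Sigma Y^\top$ be a compact singular value decomposition and put $T=\Sigma^{1/d}$. Take $W_1=(TY^\top;-TY^\top)$ and $W_d=(XT,-XT)$, and take $W_l=\mathrm{diag}(T,T)$ in between. Then $Z_W=G$ and $\Pi(W)^2=2^d\|G\|_{{\rm sc},2/d}^2$. Apply (K7). □

## F. Future Directions

1. Which solutions does gradient descent find? For $m=n$, $s=1$ and $N$ polynomially smaller than $N^\star$, our proof shows that any network which generalizes has a penalty polynomially larger than that of the cheapest interpolant. An optimizer that succeeds there must stay far from the global minimum.
2. Does the threshold persist with biases, or with smooth activations such as $\tanh$? Our proofs use positive homogeneity.
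3. What is the threshold when rows and columns each pass through a deep network, as in Xue et al. (2017), or when $s\ge2$ and the matrix is far from square?
4. What is the true dependence on the logarithmic factors collected in $\Gamma$?
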